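# Comparing Direct and Two-Stage M-Estimators of Covariance Structures by Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

A covariance structure can be fitted robustly by solving an M-estimating equation for its parameters, or by fitting the structure to an unstructured M-estimator by minimum chi-square. Yuan and Bentler (1995) showed, under regularity conditions, that the two methods have the same asymptotic efficiency when the population is elliptical, the mean is unrestricted, and the population scatter matrix is a linear combination of the derivatives of the structure. Their proof evaluates both asymptotic covariance matrices. We give a short proof that evaluates neither. Each estimator is, to first order, a weighted fit to the unstructured estimator, and orthogonal symmetry makes the weight cancel. No elliptical moment formula, explicit Jacobian or matrix inversion identity is used. Under the same assumptions, the proof shows that the estimators themselves differ by $o_p(n^{-1/2})$. The underlying limit theory is proved as well, and in the same regular elliptical setting we obtain a necessary and sufficient condition for equal efficiency.

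KEY WORDS: Asymptotic equivalence; Covariance structures; Elliptical distributions; Invariant subspaces; M-estimators; Minimum chi-square.

## 1 Introduction

Factor models and other latent variable models express a scatter matrix as a function $\Sigma(\theta)$ of $q$ parameters. Since the sample covariance is sensitive to outlying cases, Yuan and Bentler (1995), hereafter YB, studied two robust ways of estimating $\theta$. The direct method imposes the structure on the estimating equations of Maronna (1976). The two-stage method solves those equations without the structure and then fits $\Sigma(\theta)$ to the solution, which is easier with existing software. The main result connecting the methods is Theorem 4.3 of YB. It says that, for a regular model with an unrestricted mean and an elliptical population, they are equally efficient provided

$$\Sigma(\theta_0)=c_1\dot\Sigma_1+\cdots+c_q\dot\Sigma_q \tag{1.1}$$

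for some $c=(c_1,\ldots,c_q)^T$, where $\dot\Sigma_j=\partial\Sigma(\theta_0)/\partial\theta_j$.

The last step of the original proof is brief, but it rests on Corollaries 2.1 and 2.2 of YB, whose calculations are only outlined there. One must integrate a five-term Jacobian and the square of the estimating function, using fourth moments on the sphere, and then invert and simplify a sandwich matrix. The resulting formula is compared with the one derived from the unstructured case.

Related results have appeared since. Vogel and Tyler (2014, Theorem 11) proved that direct and plug-in M-estimators differ by $o_p(n^{-1/2})$ in elliptical graphical models, with monotone weights and a Gaussian likelihood in the second stage. Mériaux et al. (2019) studied two-step estimators for complex elliptical data. Closest to the present paper, Lopuhaä (2024, Theorems 1 and 2) represented the direct estimator of a linear structure asymptotically as a projection of a random matrix of radial type, with explicitly evaluated constants. He has also reported an extension to differentiable structures (Lopuhaä 2025).

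Our proof removes the evaluation. Subtracting the unstructured equation from the structured one shows that the direct estimator is itself a two-stage estimator, whose weight is the Jacobian of the unstructured equation. In standardized coordinates, this weight and the minimum chi-square weight both commute with the orthogonal group. Under (1.1), every nonsingular weight with that property gives the same fit to first order.

The individual tools are classical. Kruskal (1968) showed that a least squares weight is irrelevant when it preserves the model space. Lemma A.1 below is an elementary case of Schur's lemma, known for covariances of random matrices from Mallows (1961) and Tyler (1982). The role of scale invariance in elliptical covariance structure analysis goes back to Browne (1984) and Shapiro and Browne (1987). Brouwer's theorem was used to produce consistent roots by Aitchison and Silvey (1958). Our contribution is to arrange the comparison so that symmetry, applied to the Jacobian as well as the covariance, does all the work.

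We write $\mathcal S$ for the symmetric $p\times p$ matrices with inner product $\langle H,H'\rangle=\operatorname{tr}(HH')$, and regard $\beta=(\mu,\Sigma)$ as a point of the Euclidean space $\mathcal E=\mathbb R^p\times\mathcal S$. Derivatives and covariances are linear maps, and $L^T$ is the adjoint of $L$. The $p\times p$ identity matrix is $I$, and a dot denotes a derivative with respect to the parameter. A *consistent root* is an estimator that converges in probability to the population value and solves its equation with probability tending to one.

Section 2 gives the limit theory for M-estimators, Section 3 the comparison, and Section 4 two examples. Section 5 is a discussion, and the proofs are collected in the appendix.

## 2 M-estimators

Let $X_1,X_2,\ldots$ be independent copies of a random $p$-vector $X$. For $\Sigma>0$ put $z=\Sigma^{-1}(x-\mu)$ and $d=\{(x-\mu)^Tz\}^{1/2}$. Given measurable weight functions $u_1$ and $u_2$, define

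$$s(x,\beta)=\Big(u_1(d)\,z,\ \tfrac12\{u_2(d^2)zz^T-\Sigma^{-1}\}\Big),\qquad S_n(\beta)=\frac1n\sum_{i=1}^n s(X_i,\beta). \tag{2.1}$$

### 2.1 General structures

For a model $\beta(\gamma)$, let $g(x,\gamma)=\dot\beta^T(\gamma)s(x,\beta(\gamma))$. The direct M-estimator, defined by equation (2.1) of YB, is a root of

$$G_n(\gamma)=\frac1n\sum_{i=1}^n g(X_i,\gamma)=\dot\beta^T(\gamma)S_n(\beta(\gamma)). \tag{2.2}$$

**Assumptions 2:**

2.1. $\beta(\gamma)$ has two continuous derivatives near $\gamma_0$, and $\beta(\gamma_0)=\beta_0=(\mu_0,\Sigma_0)$ with $\Sigma_0>0$.

2.2. There are a constant $k$ and a ball about $\gamma_0$ such that, for almost every $x$ under the law of $X$, the weights $u_1(d)$ and $u_2(d^2)$, as functions of $\gamma$ on that ball, are bounded by $k$, Lipschitz with constant $k(1+|x|^2)$, and differentiable at $\gamma_0$.

2.3. $\mathrm E|X|^4<\infty$.

2.4. $\mathrm Eg(X,\gamma_0)=0$, and both $A=\mathrm E\dot g(X,\gamma_0)$ and $V=\operatorname{var}g(X,\gamma_0)$ are nonsingular.

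These are the assumptions of YB, except that 2.2 is weaker. Their proof uses weights that are continuously differentiable in the parameter near $\gamma_0$, with $u_1,u_2,\dot u_1,\dot u_2$ bounded. This implies 2.2, since $d$ and $d^2$ are Lipschitz near $\gamma_0$ with constants of order $1+|x|^2$.

**Theorem 2.1.** *Let assumptions 2.1 to 2.4 hold.*

*(a) If $\gamma_n\xrightarrow{P}\gamma_0$, then $G_n(\gamma_n)=G_n(\gamma_0)+\{A+o_p(1)\}(\gamma_n-\gamma_0)$.*

*(b) Every consistent root $\hat\gamma_n$ satisfies $\sqrt n(\hat\gamma_n-\gamma_0)\xrightarrow{\mathcal L}N(0,A^{-1}VA^{-T})$.*

*(c) Almost surely, $G_n$ has roots for all large $n$, and they can be chosen to converge to $\gamma_0$.*

Parts (b) and (c) contain Theorems 2.1 to 2.3 of YB. Ellipticity is not required here.

### 2.2 Unrestricted means

Two special cases will be compared. In the *unstructured model*, $\gamma=\beta$ and $g=s$. We denote a consistent root by $\hat\beta_n=(\hat\mu_n,\hat\Sigma_n)$ and write

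$$B=\mathrm E\dot s(X,\beta_0),\qquad \Xi=\operatorname{var}s(X,\beta_0),\qquad \Gamma=B^{-1}\Xi B^{-T}.$$

Under Assumptions 2, the limiting covariance $C$ of $\sqrt n(\hat\Sigma_n-\Sigma_0)$ is the $\mathcal S$-block of $\Gamma$, and $C>0$.

In the *covariance structure model*, $\gamma=(\mu,\theta)$ and $\beta(\gamma)=(\mu,\Sigma(\theta))$, with $\Sigma(\theta_0)=\Sigma_0$. We denote a consistent root of (2.2) by $\hat\gamma_n$ and its $\theta$-component by $\hat\theta_n$. Such a root exists when this model satisfies Assumptions 2, as it does in YB.

## 3 The two-stage estimator

Let $M_n$ be a random self-adjoint map on $\mathcal S$. The two-stage estimator $\tilde\theta_n$ minimizes

$$F_n(\theta)=\big\langle\hat\Sigma_n-\Sigma(\theta),\,M_n\{\hat\Sigma_n-\Sigma(\theta)\}\big\rangle \tag{3.1}$$

over $\Theta$. Written in $vech$ coordinates, this is criterion (4.1) of YB.

**Assumptions 3:**

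3.1. The unstructured model satisfies Assumptions 2 at $\beta_0$.

3.2. $\Theta$ is compact with $\theta_0$ in its interior. The map $\Sigma(\theta)$ is continuous on $\Theta$ and equals $\Sigma_0$ only at $\theta_0$.

3.3. $\Sigma(\theta)$ is continuously differentiable near $\theta_0$, and $\dot\Sigma_1,\ldots,\dot\Sigma_q$ are linearly independent.

3.4. $M_n\xrightarrow{P}C^{-1}$.

3.5. $X$ is elliptical: the law of $\Sigma_0^{-1/2}(X-\mu_0)$ is invariant under all orthogonal transformations.

All of these are in force in Theorem 4.3 of YB. Assumption 3.1 underlies their formula (4.5). Assumptions 3.2 and 3.3 follow from their assumptions 4.1 to 4.3, with the interior point needed for their equation (4.2). Assumption 3.4 is the choice of weight in their (4.4).

**Theorem 3.1.** *Let assumptions 3.1 to 3.5 and condition (1.1) hold. Then, for every consistent direct root,*

$$\sqrt n(\hat\theta_n-\tilde\theta_n)\xrightarrow{P}0,$$

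*and $\sqrt n(\hat\theta_n-\theta_0)$ and $\sqrt n(\tilde\theta_n-\theta_0)$ have the same limiting law $N(0,\Omega)$. Here*

$$\Omega=\tau_1\Delta^{-1}+\tau_2cc^T,\qquad \Delta_{jl}=\operatorname{tr}(\Sigma_0^{-1}\dot\Sigma_j\Sigma_0^{-1}\dot\Sigma_l), \tag{3.2}$$

*with scalars $\tau_1,\tau_2$ determined by the unstructured model.*

Equality of the limiting covariances is Theorem 4.3 of YB. For linear structures $c=\theta_0$, and (3.2) has the form given by Lopuhaä (2024).

The argument also shows what happens without (1.1). Let $B_2$ and $\Xi_2$ be the $\mathcal S$-blocks of $B$ and $\Xi$, and let $J=\dot\beta(\gamma_0)$ in the covariance structure model.

**Theorem 3.2.** *Let assumptions 3.1 to 3.5 hold, and let $J^TBJ$ be nonsingular. Then $\hat\theta_n$, from any consistent direct root, and $\tilde\theta_n$ are asymptotically normal, with limiting covariances $\Omega_1\ge\Omega_2$ respectively. Equality holds if and only if at least one of the following is true:*

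*(i) condition (1.1) holds;*

*(ii) $\operatorname{tr}(\Sigma_0^{-1}\dot\Sigma_j)=0$ for every $j$;*

*(iii) $\Xi_2$ is a scalar multiple of $B_2$.*

## 4 Examples

In the two-factor model $\Sigma=\Lambda\Phi\Lambda^T+\Psi$ fitted by YB, $\theta_1,\ldots,\theta_5$ are loadings, $\theta_6$ is the factor correlation, and $\theta_7,\ldots,\theta_{11}$ are unique variances. Multiplying the loadings by $\sqrt t$ and the unique variances by $t$ multiplies $\Sigma$ by $t$. Differentiation at $t=1$ gives (1.1), with

$$c=(\theta_1/2,\ldots,\theta_5/2,\,0,\,\theta_7,\ldots,\theta_{11})^T$$

evaluated at the population value. Under Assumptions 3 the two methods therefore agree to first order.

For a contrasting case, let $\Sigma(\theta)$ be the $2\times2$ correlation matrix with off-diagonal entry $\theta$, where $0<|\theta_0|<1$. Conditions (i) and (ii) both fail. Take $u_1=u_2=1$, and let $X$ be bivariate $t$ with more than four degrees of freedom and covariance $\Sigma_0$. In the coordinates $Y=\Sigma_0^{-1/2}(X-\mu_0)$, we have $B(m,H)=(-m,-H/2)$ and $\Xi_2=\frac14\operatorname{var}(YY^T)$. Condition (iii) would force $\operatorname{cov}(Y_1^2,Y_2^2)=0$, whereas this covariance is positive for a nondegenerate scale mixture of normals. So the two-stage estimator has strictly smaller asymptotic variance.

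## 5 Discussion

The proof explains condition (1.1). After standardization, a weight that respects orthogonal symmetry can only rescale a symmetric matrix and add a multiple of $I$. Condition (1.1) says that $I$ already lies in the tangent space of the model, so the weight preserves that space and cannot change the linearized fit.

Beyond regularity, the only property of (2.1) used is its equivariance. Its particular form matters if one wants the values of $\tau_1$ and $\tau_2$, which can be obtained from Tyler (1982), but those values play no part in the comparison. The results are asymptotic. In graphical models, Vogel and Tyler (2014) report that direct estimators can be considerably more efficient in small samples.

## 6 Appendix

We use the strong law of large numbers, the central limit theorem, Slutsky's theorem and dominated convergence. Theorem 2.1(c) alone also uses Brouwer's theorem: a continuous map of a closed Euclidean ball into itself has a fixed point.

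For an orthogonal matrix $Q$, let $U_Q(m,H)=(Qm,QHQ^T)$. This is an isometry of $\mathcal E$. Call a linear map of $\mathcal E$ *equivariant* if it commutes with every $U_Q$. Products and inverses of equivariant maps are equivariant. So are adjoints, because $U_Q^T=U_{Q^T}$.

**Lemma A.1.** *An equivariant map $L$ has the form*

$$L(m,H)=\big(L_1m,\ aH+b\operatorname{tr}(H)I\big)$$

*for a matrix $L_1$ and scalars $a,b$.*

**Proof:** The two factors of $\mathcal E$ are the eigenspaces of $U_{-I}$, so $L=\operatorname{diag}(L_1,L_2)$. Let $v$ be the first coordinate vector. The matrix $vv^T$ is unchanged by sign changes of coordinates and by permutations of the last $p-1$ coordinates. The same is then true of $L_2(vv^T)$, which is therefore diagonal with its last $p-1$ diagonal entries equal. Thus $L_2(vv^T)=avv^T+bI$. Conjugation by orthogonal matrices extends this identity to every unit vector $v$, and the spectral decomposition of $H$ gives the result. ∎

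**Proof of Theorem 2.1:** Take $\gamma_0=0$. Each term of $g$ is a polynomial in $x$ of degree at most two, with coefficients continuously differentiable in $\gamma$, multiplied by at most one weight. Hence, on a small ball and for almost every $x$, the function $g(x,\cdot)$ is bounded by $k'(1+|x|^2)$, Lipschitz with constant $k'(1+|x|^4)$, and differentiable at $0$, for a fixed $k'$. For small $\delta$ put

$$\omega_\delta(x)=\sup_{0<|\gamma|\le\delta}\frac{|g(x,\gamma)-g(x,0)-\dot g(x,0)\gamma|}{|\gamma|}.$$

By continuity the supremum can be taken over a countable set, so it is measurable. It is at most $2k'(1+|x|^4)$ and tends to zero with $\delta$. Thus $\mathrm E\omega_\delta(X)\to0$ by dominated convergence.

Let $r_n(\gamma)=G_n(\gamma)-G_n(0)-A\gamma$. The strong law, applied to $\omega_\delta(X_i)$ and $\dot g(X_i,0)$, gives

$$\limsup_{n\to\infty}\ \sup_{0<|\gamma|\le\delta}\frac{|r_n(\gamma)|}{|\gamma|}\le\mathrm E\omega_\delta(X)\quad\text{almost surely}. \tag{A.1}$$

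If $\gamma_n\xrightarrow{P}0$, it follows that the matrix $r_n(\gamma_n)\gamma_n^T/|\gamma_n|^2$, taken as zero when $\gamma_n=0$, is $o_p(1)$. This proves (a).

For a consistent root, (a) gives $\{A+o_p(1)\}\sqrt n\,\hat\gamma_n=-\sqrt n\,G_n(0)$ with probability tending to one. The central limit theorem and Slutsky's theorem give (b).

For (c), take $\delta$ so small that $\|A^{-1}\|\,\mathrm E\omega_\delta(X)<1$. By (A.1) and the strong law for $G_n(0)$, almost surely the continuous map

$$\gamma\mapsto\gamma-A^{-1}G_n(\gamma)=-A^{-1}\{G_n(0)+r_n(\gamma)\}$$

sends the ball $|\gamma|\le\delta$ into itself for all large $n$. It has a fixed point, which is a root of $G_n$. Applying this along a sequence $\delta\downarrow0$ shows that the root nearest to $0$, with ties broken lexicographically, converges to $0$ almost surely. ∎

**Proof of Theorem 3.1:** We may assume $\beta_0=(0,I)$. Indeed, with $R=\Sigma_0^{-1/2}$, replace $x$, $\mu$ and $\Sigma$ by $R(x-\mu_0)$, $R(\mu-\mu_0)$ and $R\Sigma R$. Then $s=(s_1,s_2)$ becomes $(R^{-1}s_1,R^{-1}s_2R^{-1})$ and $\dot\Sigma_j$ becomes $R\dot\Sigma_jR$, so $\hat\theta_n$ is unchanged and $\hat\Sigma_n$ becomes $R\hat\Sigma_nR$. Expressing the quadratic form (3.1) in the new coordinates preserves $\tilde\theta_n$. The assumptions, (1.1) and $\Delta$ are also preserved.

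Write $Dt=\sum_jt_j\dot\Sigma_j$, and let $\mathcal T$ be the range of $D$. Then $J(m,t)=(m,Dt)$ is injective with range $\mathbb R^p\times\mathcal T$, and (1.1) says that $I\in\mathcal T$. By Theorem 2.1(b), $e_n=\hat\beta_n-\beta_0$ is $O_p(n^{-1/2})$. Equations involving estimators below hold with probability tending to one.

*Step 1: Both estimators are weighted fits.* We show that

$$\{J^TWJ+o_p(1)\}(\gamma_n-\gamma_0)=\{J^TW+o_p(1)\}e_n \tag{A.2}$$

holds for $\gamma_n=\hat\gamma_n$ with $W=B$, and for $\gamma_n=(\hat\mu_n,\tilde\theta_n)$ with $W=\operatorname{diag}(I,C^{-1})$. Note that any consistent $\gamma_n$ satisfies

$$\dot\beta(\gamma_n)=J+o_p(1),\qquad \beta(\gamma_n)-\beta_0=\{J+o_p(1)\}(\gamma_n-\gamma_0). \tag{A.3}$$

Since $S_n(\hat\beta_n)=0$, the direct equation can be written

$$\dot\beta^T(\hat\gamma_n)\{S_n(\hat\beta_n)-S_n(\beta(\hat\gamma_n))\}=0.$$

Expand both terms in braces by Theorem 2.1(a) for the unstructured model. The terms $S_n(\beta_0)$ cancel, and (A.3) gives (A.2).

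For the two-stage estimator, $F_n(\tilde\theta_n)\le F_n(\theta_0)\xrightarrow{P}0$ and $M_n\xrightarrow{P}C^{-1}>0$, so $\Sigma(\tilde\theta_n)\xrightarrow{P}\Sigma_0$. By assumption 3.2, $\tilde\theta_n$ is consistent, and hence is an interior stationary point of $F_n$. With $\gamma_n=(\hat\mu_n,\tilde\theta_n)$, stationarity reads

$$\dot\beta^T(\gamma_n)\operatorname{diag}(I,M_n)\{\hat\beta_n-\beta(\gamma_n)\}=0,$$

and (A.3) again gives (A.2).

*Step 2: Both weights are equivariant.* From (2.1), $s(Qx,U_Q\beta)=U_Qs(x,\beta)$. Moreover $QX$ has the law of $X$, and $U_Q\beta_0=\beta_0$. Taking covariances at $\beta_0$ gives $\Xi=U_Q\Xi U_Q^T$. Taking expectations gives

$$\mathrm Es(X,U_Q\beta)=U_Q\,\mathrm Es(X,\beta)$$

near $\beta_0$. The derivative of $\mathrm Es(X,\beta)$ at $\beta_0$ is $B$, because $\mathrm E\omega_\delta(X)\to0$ in the preceding proof. Hence $BU_Q=U_QB$. Thus $B$, $\Xi$ and $\Gamma$ are equivariant. As $U_Q$ is block diagonal, $\operatorname{diag}(I,C^{-1})$ is equivariant too.

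*Step 3: The weight cancels.* In either case $W^T$ is nonsingular and equivariant. Since $I\in\mathcal T$, Lemma A.1 shows that $W^T$ maps $\mathbb R^p\times\mathcal T$ into itself. Therefore $W^TJ=JK$ for a square matrix $K$, which is nonsingular because $W^TJ$ is injective. Multiplying (A.2) by $K^{-T}$ gives

$$\{J^TJ+o_p(1)\}(\gamma_n-\gamma_0)=\{J^T+o_p(1)\}e_n.$$

Consequently, for both $\theta_n=\hat\theta_n$ and $\theta_n=\tilde\theta_n$,

$$\theta_n-\theta_0=P(\hat\Sigma_n-I)+o_p(n^{-1/2}),\qquad P=(D^TD)^{-1}D^T.$$

This proves the equivalence and the common normal limit, with $\Omega=PCP^T$.

For (3.2), Lemma A.1 applied to $\Gamma$ gives $CH=\tau_1H+\tau_2\langle I,H\rangle I$. The formula follows from $PP^T=\Delta^{-1}$ and $P(I)=PDc=c$. ∎

**Proof of Theorem 3.2:** Standardize as above, which preserves conditions (i) to (iii) and the nonsingularity of $J^TBJ$. Steps 1 and 2 did not use (1.1). By Lemma A.1, $B$ and $\Xi$ are block diagonal and $B_2$ is self-adjoint, so $C=B_2^{-1}\Xi_2B_2^{-1}$. Equation (A.2) gives asymptotic normality with $\Omega_i=P_iCP_i^T$, where

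$$P_1=(D^TB_2D)^{-1}D^TB_2,\qquad P_2=(D^TC^{-1}D)^{-1}D^TC^{-1}.$$

Both are left inverses of $D$, and $CP_2^T=D(D^TC^{-1}D)^{-1}$. Hence $(P_1-P_2)CP_2^T=0$, and the usual Gauss–Markov identity follows:

$$\Omega_1-\Omega_2=(P_1-P_2)C(P_1-P_2)^T\ge0.$$

Equality means $P_1=P_2$. Two left inverses of $D$ coincide exactly when their kernels do, and these kernels are $(B_2\mathcal T)^\perp$ and $(C^{-1}\mathcal T)^\perp$. So equality holds exactly when the nonsingular map $CB_2=B_2^{-1}\Xi_2$ preserves $\mathcal T$.

By Lemma A.1 applied to $B^{-1}\Xi$, this map is $H\mapsto aH+b\operatorname{tr}(H)I$. It preserves $\mathcal T$ if and only if $I\in\mathcal T$, or the trace vanishes on $\mathcal T$, or the map is scalar. These are (i), (ii) and (iii). ∎
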